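\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Filtering Misinformation Without Concavity:\\ Order-Optimal Mechanisms from Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much communication is needed to incentivize efficient filtering of misinformation when the valuations of social media platforms are not concave. We consider a government and platforms on a fixed symmetric competition network, whose private valuation and trust functions have bounded derivatives up to order two. We ask for a mechanism that always has a pure generalized Nash equilibrium and loses at most $\eps$ in social welfare at every such equilibrium. We show that the shortest such mechanism uses $\Theta(\eps^{-\kappa/2})$ bits, where the integer $\kappa$ is given explicitly by the pairwise minimum cuts of the network. The lower bound holds even for monotone, quasi-concave valuations, and it extends to randomized multi-round protocols. The upper bound is attained by bilateral nonlinear tariffs along a Gomory--Hu tree. With enforceable trust commitments, partial excludability, and a non-binding government budget, our mechanism is budget balanced at equilibrium and individually rational for the platforms. Finally, players who follow a two-pass protocol on the same tree reach an equilibrium, with traffic of optimal order across every bipartition of the players at once.
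\end{abstract}

\section{Introduction}

A social media platform that filters misinformation loses engagement, sends users to its competitors, and raises public trust. A government that wants to pay for filtering must weigh these effects without knowing their size. Dave, Chremos, and Malikopoulos \cite{dave} modeled this situation as a game on a competition network. They proposed a mechanism, in the tradition of \cite{hurwicz79,walker,sharma}, in which each platform announces a few prices and filters and keeps its valuation function to itself.

Linear prices rely on concavity, and engagement need not be concave. For instance, if the users who object to filtering leave at its first sign, then revenue falls steeply and later flattens. This raises the question of whether short messages can still produce efficient filtering. A positive answer for quasi-concave valuations is stated in \cite[Theorem 5]{dave}. However, a quasi-concave function need not stay quasi-concave once a linear tax is added, and we show in Remark \ref{rem:counter} that the mechanism of \cite{dave} may then have no equilibrium. We are left to ask what must replace prices, and how much the players must tell each other.

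The size of the message space is a classical concern of mechanism design \cite{mount}. Under regularity conditions, no finite-dimensional mechanism is efficient in all economies with increasing returns \cite{calsamiglia} or with non-convex externalities \cite{hurwicz99}. Nisan and Segal \cite{nisan} showed that any efficient protocol must reveal supporting personalized prices, and they derived lower bounds for approximate efficiency. In distributed optimization, the number of bits is logarithmic in $1/\eps$ for convex functions \cite{tsitsiklis}, while for non-convex functions of a common vector of variables it is exponential in the dimension \cite{alistarh}. These results do not say how the cost depends on the network of externalities.

Network structure is exploited by dynamic programming methods for distributed constraint optimization, whose messages are exponential in the induced width of the network \cite{dpop,mdpop}. Langberg et al.\ \cite{langberg} obtained nearly tight bounds for related database queries of bounded arity and degeneracy. Their bounds are in terms of the number of nonzero table entries, so they do not identify how many variables a message must depend on. Gomory--Hu trees \cite{gomory} have been used to route given demands \cite{hu} and to describe bandwidth bottlenecks in decentralized optimization \cite{tyurin}. We build such a tree from the dependencies among the players' payoffs.

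This paper makes three contributions, all for a fixed symmetric network and functions with bounded derivatives up to order two. Let $\C_i$ be the set of filters that affect platform $i$. Let $\lambda_{ij}$ be the least number of filters that affect both sides of a partition of the platforms separating $i$ from $j$, and let
\begin{equation*}
\kappa=\max_{i\ne j}\ \min\{|\C_i|,\ |\C_j|,\ \lambda_{ij}+1\}.
\end{equation*}
(i) We construct a mechanism with $O(\eps^{-\kappa/2})$ bits whose pure equilibria exist and all lose at most $\eps$, without any concavity. (ii) We prove that every such mechanism needs $\Omega(\eps^{-\kappa/2})$ bits, even for the monotone, quasi-concave valuations of \cite{dave}. Thus, there is no network on which quasi-concavity lowers the order of communication. (iii) We determine the order of the traffic that any protocol must send across each bipartition of the players, and we give one protocol that meets all these bounds and finds an equilibrium. To our knowledge, these are the first matching bounds for non-concave externalities on an arbitrary network.

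The remaining sections proceed in this order. Section II sets up the model and the problem, and Section III constructs the mechanism. Section IV establishes its properties and the lower bounds, which combine into our main result, Theorem \ref{thm:main}. Section V interprets the results and gives an example, and Section VI concludes. Appendix A treats discrete decisions with arbitrary dependencies.

\section{Problem Formulation}

\subsection{The Misinformation Filtering Game}

We use the model of \cite{dave}. The players are the platforms $\I=\{1,\dots,I\}$, where $I\ge2$, and the government, indexed by $0$. Let $\J=\I\cup\{0\}$. Platform $i$ has a share $n_i>0$ of the users, with $\sum_i n_i=1$, and a set of competing platforms $\C_i\subseteq\I$ that contains $i$. Competition is symmetric, i.e., $k\in\C_i$ if and only if $i\in\C_k$.

Platform $i$ implements a \emph{filter} $a_i\in[0,1]$. Its \emph{valuation} $v_i(a)$ depends only on the coordinates of $a=(a_1,\dots,a_I)$ in $\C_i$. The average trust of its users is $h_i(a_i)\in[0,1]$.

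\begin{definition}
An \emph{outcome} is a pair $x=(a,y)\in\X:=[0,1]^I\times[0,1]^I$, where $y_i$ is the level of trust that platform $i$ commits to reach. The outcomes feasible for platform $i$ form the set $\X_i:=\{x\in\X:y_i\le h_i(a_i)\}$. We put $\X_0:=\X$, and we call $\F:=\bigcap_{k\in\J}\X_k$ the set of \emph{feasible} outcomes.
\end{definition}

The commitments give the government a lower bound $a_0:=\sum_i n_iy_i$ on aggregate trust, which it values at $v_0(a_0)$. We also write $v_k(x)$ for the valuation of player $k$ at outcome $x$. The \emph{social welfare} and its optimal value are
\begin{equation}
W(x):=\sum_{k\in\J}v_k(x),\qquad W^*:=\max_{x\in\F}W(x).
\end{equation}

\subsection{Information Structure}

The sets $\C_i$ and the shares $n_i$ are public. The functions $v_i$ and $h_i$ are private to platform $i$, and $v_0$ is private to the government. We call the list of all private functions an \emph{environment}. A social planner designs the mechanism from public information alone.

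\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
All functions $v_k$ and $h_i$ are twice continuously differentiable. They and their partial derivatives of orders one and two are bounded in absolute value by a public constant $L\ge1$. The function $v_0$ is nondecreasing.
\end{assumption}

Assumption \ref{as:smooth} replaces concavity and fixes the scale on which a loss is measured. We denote by $\E$ the class of environments that satisfy it. The subclass $\E_q\subset\E$ consists of the environments in which (i) all valuations are nonnegative and quasi-concave, (ii) each $v_i$, $i\in\I$, is strictly decreasing in $a_i$ and strictly increasing in the other filters in $\C_i$, and (iii) $v_0$ and all $h_i$ are strictly increasing. We prove our upper bounds on $\E$ and our lower bounds on $\E_q$.

\begin{assumption}\label{as:monitor}
Trust commitments are enforced, so platform $i$ cannot choose a message that leads to an outcome outside $\X_i$.
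\end{assumption}

\begin{assumption}\label{as:exclude}
A platform $i$ that does not participate obtains the utility $v_i(0)$.
\end{assumption}

\begin{assumption}\label{as:budget}
The government's budget satisfies $b_0\ge L+1$.
\end{assumption}

Assumptions \ref{as:monitor} and \ref{as:exclude} correspond to the monitoring and partial excludability assumptions of \cite{dave}. Assumption \ref{as:budget} makes the budget larger than any gain the government can have from trust. Our lower bounds use neither Assumption \ref{as:exclude} nor Assumption \ref{as:budget}.

\subsection{Problem Statement}

A \emph{mechanism} consists of a message space $\mathcal M=\prod_{k\in\J}\mathcal M_k$, an outcome $x(m)\in\X$, and taxes $\tau_k(m)\in\mathbb R$ for each $m\in\mathcal M$. The utility of player $k$ is $u_k(m):=v_k(x(m))-\tau_k(m)$. The \emph{length} of the mechanism is $\log_2|\mathcal M|$.

\begin{definition}
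A profile $m$ is a (pure) \emph{generalized Nash equilibrium} (GNE) if, for every $k\in\J$, we have $x(m)\in\X_k$, and $u_k(m)\ge u_k(m_k',m_{-k})$ for all $m'_k$ with $x(m_k',m_{-k})\in\X_k$. A mechanism is \emph{$\eps$-efficient} on a class if each environment in the class has a GNE, and each of its GNE satisfies $W(x(m))\ge W^*-\eps$.
\end{definition}

An equilibrium also has to be found. In a \emph{protocol}, the players know only their own private functions and follow prescribed rules. They exchange bits in pairs for any number of rounds, possibly with shared randomness, until all of them know a common feasible outcome. As usual, timing carries no information. A protocol is \emph{$\eps$-efficient} on a class if its expected welfare is at least $W^*-\eps$ in each environment of the class. Its \emph{traffic} across a nonempty set $G\subsetneq\J$ is the worst-case number of bits sent between $G$ and $\J\setminus G$.

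\begin{problem}\label{prob}
Find the least length of an $\eps$-efficient mechanism, and the least traffic of an $\eps$-efficient protocol across each $G$.
\end{problem}

Throughout, $0<\eps\le1$ and asymptotic notation refers to $\eps\to0$. Implied constants depend only on the network, the shares $n_i$, and $L$.

\section{Mechanism Design Approach}

The planner arranges the players in a tree, and each player pays a tariff to each of its children. We describe the tree and the tariffs first, and then the two steps of the mechanism.

\subsection{The Cut Tree}

For $S\subseteq\I$, let $\C(S):=\bigcup_{k\in S}\C_k$. The \emph{boundary} $\partial S:=\C(S)\cap\C(\I\setminus S)$ is the set of filters that affect both $S$ and its complement.

\begin{definition}
For distinct platforms $i$ and $j$, let
\begin{equation}\label{eq:kappa}
\lambda_{ij}:=\min\{|\partial S|:i\in S,\ j\notin S\},\qquad
\kappa_{ij}:=\min\{|\C_i|,|\C_j|,\lambda_{ij}+1\}.
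\end{equation}
For the government, let $\kappa_{i0}=\kappa_{0i}:=1$. Finally, let $\kappa:=\max_{i\ne j}\kappa_{ij}$, and let $\kappa(G):=\max_{i\in G,\,j\in\J\setminus G}\kappa_{ij}$ for nonempty $G\subsetneq\J$.
\end{definition}

We use the Gomory--Hu theorem in the following form \cite{gomory,goemans}. For any symmetric submodular function $\rho$ on the subsets of $\I$, there is a tree on $\I$ such that, for each edge $\{i,j\}$, the component of $i$ after the edge is deleted minimizes $\rho$ among the sets that contain $i$ but not $j$.

In a tree on $\J$ rooted at $0$, let $p(i)$ be the parent of platform $i$ and $\K_i$ its set of children. The \emph{branch} $S_i$ consists of $i$ and its descendants. We put $B_i:=\partial S_i$ and $d_i:=\kappa_{i,p(i)}$.

\begin{lemma}\label{lem:tree}
There is a tree on $\J$, rooted at $0$, in which the government has a single child $r$ and every platform $i$ satisfies
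\begin{equation*}
\text{(a) } |B_i|+1=d_i,\qquad\text{or}\qquad\text{(b) } S_i=\{i\},\ B_i=\C_i,\text{ and }|\C_i|=d_i.
\end{equation*}
\end{lemma}

\begin{proof}
The function $|\partial S|=|\C(S)|+|\C(\I\setminus S)|-I$ is symmetric and submodular, and so is $\rho(S):=|\partial S|+|S|(I-|S|)/I^2$. The second term is less than $1$, so it only breaks ties, in favor of unbalanced partitions. Take a Gomory--Hu tree of $\rho$. Let $r$ be a vertex of degree at least two, or any vertex if $I=2$, and attach the government to $r$. Since $B_r=\emptyset$, platform $r$ satisfies (a).

Let $i\ne r$ and $j=p(i)$, so that $|B_i|=\lambda_{ij}$. If (a) fails, then $d_i=\min\{|\C_i|,|\C_j|\}\le\lambda_{ij}$. Since $\partial\{k\}\subseteq\C_k$, equality holds, and one of the sets $\{i\}$ and $\I\setminus\{j\}$ attains $\lambda_{ij}$. By the tie-breaking term, $S_i$ or its complement is a singleton. If $I\ge3$, the complement contains $r$ and a child of $r$. Hence $S_i=\{i\}$, which is also true if $I=2$. Finally, $|B_i|=d_i\ge1$ shows that $i$ has a competitor other than itself, and then symmetry gives $\partial\{i\}=\C_i$.
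\end{proof}

We fix this tree. Its edges need not join competitors.

\subsection{The Tariffs}

Let $\nu_i:=\sum_{k\in S_i}n_k$, and let $\bar y_i:=\sum_{k\in S_i}n_ky_k/\nu_i$ be the average commitment of the branch. Thus, $\nu_r=1$ and $\bar y_r=a_0$. Let $\ell_i$ be the distance from $r$ to $i$ in the tree.

\begin{definition}
The \emph{branch value} of platform $i$, for filters $a$ and a trust target $t$, is
\begin{equation}\label{eq:Phi}
\Phi_i(a,t):=\max\Big\{\sum_{k\in S_i}v_k(a')-\frac{L\nu_i}{2}(\bar y'_i-t)^2:\ (a',y')\in\F,\ a'_{B_i}=a_{B_i}\Big\}.
\end{equation}
It depends on $a$ only through $a_{B_i}$, and we regard it as a function on $\mathcal D_i:=[0,1]^{B_i}\times[-\ell_i,2+\ell_i]$. In particular, $\Phi_r$ is a function of $t$ alone. We denote by $\mathcal P_i$ the set of all functions $\Phi_i$ that arise from environments in $\E$.
\end{definition}

The corresponding quantity for platform $i$ alone is
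\begin{equation}
\phi_i(a,t):=v_i(a)-\frac{Ln_i}{2}\operatorname{dist}\big(t,[0,h_i(a_i)]\big)^2.
\end{equation}
Each $\Phi\in\mathcal P_i$ defines a \emph{tariff} $\pi_i[\Phi]$ on $\X$, to be paid by $p(i)$ to $i$:
\begin{equation}\label{eq:tariff}
V_i[\Phi](x):=\min_{q\in[0,1]}\Big\{\Phi(a,\bar y_i+q)+\frac{L\nu_i}{2}q^2\Big\},\qquad
\pi_i[\Phi](x):=V_i[\Phi](0)-V_i[\Phi](x).
\end{equation}
Note that $\pi_i[\Phi](0)=0$ and $\|\pi_i[\Phi]-\pi_i[\Phi']\|\le2\|\Phi-\Phi'\|$, where $\|\cdot\|$ is the supremum norm.

\begin{remark}
The quadratic terms form an augmented Lagrangian in the sense of Rockafellar \cite{rockafellar}, with $Lq$ as the price of trust. A hard constraint on the trust of a branch could create concave kinks in its value. The quadratic penalty avoids them, which the next lemma needs. Lemma \ref{lem:support} shows that this costs no welfare.
\end{remark}

We use Bronshtein's theorem \cite{bronshtein}. For a fixed box in $\mathbb R^d$ and a fixed $K$, the convex functions on the box that are bounded by $K$ and $K$-Lipschitz can be covered by $\exp(O(\delta^{-d/2}))$ balls of radius $\delta$ in the supremum norm.

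\begin{lemma}\label{lem:net}
The functions in $\mathcal P_i$ are $O(1)$-Lipschitz. For each $\delta\in(0,1]$, there is a \emph{codebook} $\mathcal N_i\subseteq\mathcal P_i$ with $\log_2|\mathcal N_i|=O(\delta^{-d_i/2})$ such that every function in $\mathcal P_i$ is within $\delta$ of a codeword.
\end{lemma}

\begin{proof}
Write $y'_k=\xi_kh_k(a'_k)$ with $\xi_k\in[0,1]$. Then \eqref{eq:Phi} is a maximum over $\xi$ and the filters outside $B_i$, which range over a cube that does not depend on $(a_{B_i},t)$. For each choice of these parameters, the objective is a function of $(a_{B_i},t)\in\mathcal D_i$ whose derivatives of orders zero to two are $O(1)$. Hence $\Phi_i$ is $O(1)$ and $O(1)$-Lipschitz, and it becomes convex when a fixed multiple of $|a_{B_i}|^2+t^2$ is added.

In case (a) of Lemma \ref{lem:tree}, we apply Bronshtein's theorem in dimension $|B_i|+1=d_i$. In case (b), $\Phi_i=\phi_i$, and this function changes by $O(\delta)$ when $v_i$ and $h_i$ change by $\delta$. Both $v_i$ and $h_i$ become convex when a fixed quadratic is added, so we apply the theorem to them, in dimensions $d_i$ and $1$. In both cases, $\mathcal P_i$ is covered by $\exp(O(\delta^{-d_i/2}))$ sets of diameter at most $\delta$. We select one member of $\mathcal P_i$ from each set that meets it.
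\end{proof}

From now on, $\beta:=\eps/(2I+2)$ and $\delta:=1/\lceil K_0/\eps\rceil$, where $K_0\ge1$ is a sufficiently large constant. The grid $\X_\delta:=\X\cap\delta\mathbb Z^{2I}$ is a group under coordinatewise addition modulo $1+\delta$.

\subsection{Step One: Participation}

The planner announces the tree, the codebooks, and the rules of step two. Each platform either joins or takes the utility $v_i(0)$. We describe step two for the case where all platforms join, which Theorem \ref{thm:budget} justifies.

\subsection{Step Two: Bargaining}

The message of player $k$ has three parts: a \emph{proposal} $\tilde x_k\in\X_\delta$, a \emph{forecast} $\tilde e_k\in\X_\delta$ of the outcome, and a codeword $\tilde\Phi_i^k\in\mathcal N_i$ for each tree edge $\{i,p(i)\}$ that contains $k$. By Lemma \ref{lem:net}, the length of the mechanism is $O(\eps^{-\kappa/2})$.

The outcome $x=x(m)$ is the group sum of the proposals, so any single player can move it to any point of $\X_\delta$. Let $\chi_k(m):=0$ if $\tilde e_k=x$ and, on each tree edge at $k$, the two endpoints name the same codeword. Otherwise, let $\chi_k(m):=1$. The taxes are
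\begin{align}
\tau_i(m)&:=-\pi_i[\tilde\Phi_i^{p(i)}](x)+\sum_{c\in\K_i}\pi_c[\tilde\Phi_c^c](x)-\beta+\beta\,\mathbb I(x\ne\tilde e_{p(i)})+\chi_i(m),\qquad i\in\I,\label{eq:tax}\\
\tau_0(m)&:=\pi_r[\tilde\Phi_r^r](x)+I\beta+\beta\,\mathbb I(x\ne\tilde e_r)+\chi_0(m),\label{eq:tax0}
\end{align}
where $\mathbb I$ is the indicator function. The terms of \eqref{eq:tax} are (i) the tariff received from the parent, (ii) the tariffs paid to the children, (iii) a flat subsidy from the government, (iv) a small fee for moving the outcome away from the parent's forecast, and (v) a penalty for inconsistency. The fee absorbs rounding errors, so that exact equilibria exist with finitely many messages. As in \cite{hurwicz79,walker,varian,dave}, each player faces only tariffs named by others.

\subsection{Summary of the Notation}

Table \ref{tab} lists the symbols used most often below.

\begin{table}[h]
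\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$x=(a,y)$ & Filters and trust commitments\\
$p(i),\ \K_i,\ r$ & Parent of $i$, children of $i$, and child of the government\\
$S_i,\ B_i$ & Branch of $i$ and its boundary\\
$\nu_i,\ \bar y_i$ & Share of users and average commitment of the branch\\
$d_i$ & The value $\kappa_{i,p(i)}$\\
$\Phi_i,\ \pi_i,\ \mathcal N_i$ & Branch value, tariff, and codebook\\
$\beta,\ \delta$ & Fee and grid size, both of order $\eps$\\
\hline
\end{tabular}
\end{table}

\section{Properties of the Mechanism}

We first fix an environment in $\E$ and analyze the mechanism. Then we prove that no mechanism or protocol does better in order.

\subsection{Equilibria}

Branch values can be computed from the leaves upward. Given continuous functions $\Psi_c$ on $\mathcal D_c$ for $c\in\K_i$, define on $\mathcal D_i$
\begin{equation}\label{eq:T}
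T_i[\Psi](a,t):=\max\Big\{\phi_i(a',t')+\sum_{c\in\K_i}\Psi_c(a',t_c)\Big\}.
\end{equation}
The maximum is over $a'\in[0,1]^I$ with $a'_{B_i}=a_{B_i}$, and over $t',t_c\in[t-1,t+1]$ with $n_it'+\sum_c\nu_ct_c=\nu_it$.

\begin{lemma}\label{lem:rec}
The true branch values satisfy $\Phi_i=T_i[\Phi]$ for every platform $i$.
\end{lemma}

\begin{proof}
Let $(a',y')$ attain \eqref{eq:Phi}, and put $\Delta:=t-\bar y'_i$. The targets $t':=y'_i+\Delta$ and $t_c:=\bar y'_c+\Delta$ are admissible in \eqref{eq:T}. We have $\phi_i(a',t')\ge v_i(a')-Ln_i\Delta^2/2$ and $\Phi_c(a',t_c)\ge\sum_{k\in S_c}v_k(a')-L\nu_c\Delta^2/2$. Adding these gives $T_i[\Phi]\ge\Phi_i$.

Conversely, let $a'$, $t'$, and $(t_c)$ be admissible in \eqref{eq:T}, and let $(a^c,y^c)$ attain $\Phi_c(a',t_c)$. A filter in $\C(S_c)\setminus B_c$ affects no platform outside $S_c$. It therefore lies outside $\C_i$, outside $B_i$, and outside $\C(S_{c'})$ for every other child $c'$. For each $c$, overwrite these coordinates of $a'$ by those of $a^c$. The resulting vector $a''$ agrees with $a'$ on $\C_i\cup B_i$ and with $a^c$ on $\C(S_c)$.

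Let $y''$ equal $y^c$ on each $S_c$ and zero outside $S_i$, and let $y''_i$ be the point of $[0,h_i(a'_i)]$ nearest to $t'$. Then $(a'',y'')\in\F$, and Jensen's inequality gives
\begin{equation*}
\nu_i(\bar y''_i-t)^2\le n_i(y''_i-t')^2+\sum_{c\in\K_i}\nu_c(\bar y''_c-t_c)^2.
\end{equation*}
Using $(a'',y'')$ in \eqref{eq:Phi} yields $\Phi_i\ge T_i[\Phi]$.
\end{proof}

Next, we show that the tariffs of the true branch values make all players agree on the optimum. Write $V_i:=V_i[\Phi_i]$ and $\pi_i:=\pi_i[\Phi_i]$, and define the net payoffs
\begin{equation}\label{eq:U}
U_i:=v_i+\pi_i-\sum_{c\in\K_i}\pi_c\quad(i\in\I),\qquad U_0:=v_0-\pi_r.
\end{equation}

\begin{lemma}[\textbf{Supporting Tariffs}]\label{lem:support}
For all $x\in\F$, $k\in\J$, and $x'\in\X_k$,
\begin{equation}\label{eq:support}
U_k(x')-U_k(x)\le W^*-W(x).
\end{equation}
Moreover, $\pi_r\ge0$ on $\X$.
\end{lemma}

\begin{proof}
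Put $R_i:=V_i-v_i-\sum_{c\in\K_i}V_c$ and $R_0:=W^*-v_0-V_r$. Each $U_k+R_k$ is constant, and $\sum_kR_k=W^*-W$. It suffices to show that $R_k\ge0$ on $\X_k$ for all $k$, because then
\begin{equation*}
U_k(x')-U_k(x)=R_k(x)-R_k(x')\le R_k(x)\le W^*-W(x).
\end{equation*}

Let $x\in\X_i$, and let $q$ attain the minimum in $V_i(x)$. Apply Lemma \ref{lem:rec} at $t=\bar y_i+q$, with $a'=a$, $t'=y_i+q$, and $t_c=\bar y_c+q$. Since $y_i\le h_i(a_i)$, we have $\phi_i(a,t')\ge v_i(a)-Ln_iq^2/2$. Therefore,
\begin{equation*}
V_i(x)\ge v_i(a)+\sum_{c\in\K_i}\Big(\Phi_c(a,\bar y_c+q)+\frac{L\nu_c}{2}q^2\Big)\ge v_i(a)+\sum_{c\in\K_i}V_c(x),
\end{equation*}
that is, $R_i(x)\ge0$.

For the government, let $x\in\X$ and $q:=v_0'(a_0)/L\in[0,1]$. Since $v_0''\ge-L$, every $s\in[0,1]$ satisfies
\begin{equation*}
-\frac L2(s-a_0-q)^2+\frac L2q^2=v_0'(a_0)(s-a_0)-\frac L2(s-a_0)^2\le v_0(s)-v_0(a_0).
\end{equation*}
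Taking $s=\bar y'_r$ in \eqref{eq:Phi} gives $V_r(x)\le\Phi_r(a_0+q)+Lq^2/2\le W^*-v_0(a_0)$, that is, $R_0(x)\ge0$.

Finally, let $M:=\max_a\sum_{i\in\I}v_i(a)$. Taking $q=0$ in \eqref{eq:tariff} gives $V_r(x)\le M$. Taking $y'=0$ in \eqref{eq:Phi} gives $\Phi_r(q)+Lq^2/2\ge M$ for all $q$, so $V_r(0)\ge M$. Hence $\pi_r\ge0$.
\end{proof}

When the endpoints of every edge name the same codeword, let $\tilde U_k$ denote \eqref{eq:U} computed with the tariffs of these codewords. Whatever the codewords are, $\sum_k\tilde U_k=W$ and $\tilde U_k(0)=v_k(0)$.

\begin{lemma}\label{lem:gne}
A profile $m$ with outcome $x$ is a GNE if and only if $x\in\F$, all $\chi_k(m)$ are zero, and
\begin{equation}\label{eq:gne}
\tilde U_k(x)\ge\tilde U_k(x')-\beta\qquad\text{for all }k\in\J\text{ and }x'\in\X_k\cap\X_\delta.
\end{equation}
\end{lemma}

\begin{proof}
The forecast and codewords of player $k$ do not affect the outcome, and they enter $\tau_k$ only through $\chi_k$. Player $k$ can always make $\chi_k$ zero, so all $\chi_k$ vanish at a GNE. At a profile where they all vanish, every forecast equals $x$. Player $k$ can move the outcome to any $x'\in\X_\delta\setminus\{x\}$. The best way to do so is to update the forecast and keep the codewords, which changes $u_k$ by $\tilde U_k(x')-\tilde U_k(x)-\beta$. A deviation that keeps the outcome cannot raise $u_k$.
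\end{proof}

\begin{theorem}[\textbf{Budget Balance and Participation}]\label{thm:budget}
Under Assumptions \ref{as:smooth}--\ref{as:budget}, every GNE $m$ satisfies $\sum_k\tau_k(m)=0$ and $0\le\tau_0(m)\le b_0$. Every platform obtains $u_i(m)\ge v_i(0)$, so it weakly prefers to participate. The government obtains $u_0(m)\ge v_0(0)-\eps/2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gne}, no fee or penalty is paid, and the other terms of \eqref{eq:tax} and \eqref{eq:tax0} cancel in the sum. Taking $x'=0$ in \eqref{eq:gne} gives $u_i(m)=\tilde U_i(x)+\beta\ge v_i(0)$ and $u_0(m)=\tilde U_0(x)-I\beta\ge v_0(0)-\eps/2$. The latter implies $\tau_0(m)\le v_0(a_0)-v_0(0)+\eps/2\le b_0$. Each codeword in $\mathcal N_r$ is the branch value of some environment, so its tariff is nonnegative by Lemma \ref{lem:support}. Hence $\tau_0(m)\ge0$.
\end{proof}

\begin{theorem}[\textbf{Strong Implementation}]\label{thm:impl}
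In every environment in $\E$, every GNE $m$ satisfies $W(x(m))\ge W^*-\eps$.
\end{theorem}

\begin{proof}
Round the filters of an optimal outcome to a grid vector $a'$, and let $y'_i$ be $h_i(a'_i)$ rounded down to the grid. Then $x'=(a',y')\in\F\cap\X_\delta$. All functions are Lipschitz and $v_0$ is nondecreasing, so $W(x')\ge W^*-O(\delta)$. Summing \eqref{eq:gne} over $k$ gives $W(x(m))\ge W(x')-\eps/2$. This is at least $W^*-\eps$ when $K_0$ is large.
\end{proof}

We prove existence by constructing an equilibrium. The following \emph{two-pass protocol} is dynamic programming, as in \cite{dpop}, carried out on the tree of Lemma \ref{lem:tree}.

\emph{1) Upward pass:} Platform $i$ receives codewords $\tilde\Phi_c$ from its children. It sends its parent a codeword $\tilde\Phi_i\in\mathcal N_i$ nearest to $T_i[\tilde\Phi]$.

\emph{2) Government:} Let $\Phi_0(t):=\min_{s\in[0,1]}\{v_0(s)+\frac L2(s-t)^2\}$. The government sends platform $r$ a target $t_r\in[0,2]\cap\delta\mathbb Z$ that maximizes $\Phi_0+\tilde\Phi_r$.

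\emph{3) Downward pass:} Platform $i$ receives a target $t_i$ and grid values of the filters in $B_i$. It selects a maximizer in $T_i[\tilde\Phi]$ at this point, and rounds the filters and the children's targets to the nearest multiples of $\delta$. Call the result $a^i$, $t'_i$, $(t_c)$. It sends $(a^i_{B_c},t_c)$ to each child $c$.

\emph{4) Outcome:} Platform $i$ sets $a_i:=a^i_i$, and lets $y_i$ be $h_i(a_i)$ rounded down to the grid. These numbers are relayed to all players along the tree.

\begin{theorem}[\textbf{GNE Existence}]\label{thm:exist}
In every environment in $\E$, the outcome and the codewords found by the two-pass protocol are those of a GNE. The protocol uses only tree edges, and it sends $O(\eps^{-d_i/2})$ bits on the edge $\{i,p(i)\}$.
\end{theorem}

\begin{proof}
Each edge carries one codeword and $O(\log(1/\delta))$ further bits, which gives the traffic bound. By Lemma \ref{lem:rec}, $\|T_i[\tilde\Phi]-\Phi_i\|\le\sum_c\|\tilde\Phi_c-\Phi_c\|$. Hence $\|\tilde\Phi_i-\Phi_i\|\le\delta+2\sum_c\|\tilde\Phi_c-\Phi_c\|$, and induction from the leaves gives
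\begin{equation}\label{eq:err}
\|\tilde\Phi_i-\Phi_i\|=O(\delta)\qquad\text{for all }i\in\I.
\end{equation}

Let $x^*$ be optimal and $t^*:=a_0^*+v_0'(a_0^*)/L\in[0,2]$. The function $s\mapsto v_0(s)+\frac L2(s-t^*)^2$ is convex and stationary at $a_0^*$, so its value there is $\Phi_0(t^*)$. Using $x^*$ in \eqref{eq:Phi} gives $\Phi_0(t^*)+\Phi_r(t^*)\ge W^*$. Both functions are Lipschitz, so \eqref{eq:err} implies
\begin{equation}\label{eq:top}
\Phi_0(t_r)+\Phi_r(t_r)\ge W^*-O(\delta).
\end{equation}

Next, the filters chosen by different platforms are consistent. Let $l\in\C_k$. Each edge $\{c,p(c)\}$ on the tree path from $k$ to $l$ separates these two platforms. Thus $l\in\C_k\cap\C_l\subseteq B_c$, and $a^c_l=a^{p(c)}_l$. It follows that $a^k$ agrees with $a$ on $\C_k$.

By Lemma \ref{lem:rec}, \eqref{eq:err}, and the Lipschitz bounds, every platform $i$ satisfies
\begin{equation*}
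\Phi_i(a^i,t_i)\le\phi_i(a,t'_i)+\sum_{c\in\K_i}\Phi_c(a^c,t_c)+O(\delta),\qquad
\nu_it_i=n_it'_i+\sum_{c\in\K_i}\nu_ct_c+O(\delta).
\end{equation*}
Summing over $i$ gives $\Phi_r(t_r)\le\sum_i\phi_i(a,t'_i)+O(\delta)$ and $t_r=\sum_in_it'_i+O(\delta)$. Let $\hat y_i$ be the point of $[0,h_i(a_i)]$ nearest to $t'_i$, and let $s:=\sum_in_i\hat y_i$. By Jensen's inequality,
\begin{equation*}
\Phi_r(t_r)\le\sum_{i\in\I}v_i(a)-\frac L2(s-t_r)^2+O(\delta).
\end{equation*}
Also, $\Phi_0(t_r)\le v_0(s)+\frac L2(s-t_r)^2$. With \eqref{eq:top}, we obtain $W(a,\hat y)\ge W^*-O(\delta)$. Since $y_i\ge\hat y_i-\delta$, the outcome $x=(a,y)\in\F\cap\X_\delta$ also satisfies $W(x)\ge W^*-O(\delta)$.

Now let both endpoints of each edge name $\tilde\Phi_i$, and let all players forecast $x$. Let the government propose $x$ and the platforms propose $0$. By \eqref{eq:err}, $\|\tilde U_k-U_k\|=O(\delta)$. Then \eqref{eq:support} gives $\tilde U_k(x')-\tilde U_k(x)\le O(\delta)$ for all $x'\in\X_k$. This bound is at most $\beta$ when $K_0$ is large, so the profile is a GNE by Lemma \ref{lem:gne}.
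\end{proof}

\subsection{Optimality for Quasi-Concave Valuations}

To prove lower bounds, we let the other players transmit $\kappa_{ij}$ coordinates between players $i$ and $j$. Two-party problems have been embedded in networks of tables \cite{langberg} and in sums of bump functions \cite{alistarh} before. Here the embedding must attain the cut value \eqref{eq:kappa} while all valuations remain monotone and quasi-concave.

For $w\in\mathbb R^I$, put $w_0:=\sum_kn_kw_k$. We call a function of $w$ \emph{local} to platform $k$ if it depends only on the coordinates in $\C_k$, and local to the government if it depends only on $w_0$.

\begin{lemma}\label{lem:channel}
Let $i,j\in\J$ be distinct, and let $d:=\kappa_{ij}$. There are positive semidefinite quadratic forms $Q_k$, local to $k\in\J$, and linear maps $A_i,A_j:\mathbb R^I\to\mathbb R^d$, local to $i$ and $j$ respectively, such that $Q:=\sum_kQ_k$ has two properties:
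(i) $Q(w)\ge|A_iw-A_jw|^2$ for all $w$;
(ii) for each $z\in[0,1]^d$, some $w\in[-\frac12,\frac12]^I$ satisfies $Q(w)=0$ and $A_iw=A_jw=z$.
\end{lemma}

\begin{proof}
It suffices to find forms and maps such that $A_i$ and $A_j$ restrict to the same isomorphism from $\ker Q$ onto $\mathbb R^d$. Multiplying both maps by a large constant then gives (ii). Since $A_i-A_j$ vanishes on $\ker Q$, multiplying all forms by a large constant gives (i).

If one player is the government, say $j=0$, then $d=1$. We take $Q_i=Q_0=0$ and $Q_k=w_k^2$ for the other players, with $A_iw=w_i$ and $A_0w=w_0/n_i$.

Now let $i$ and $j$ be platforms. Let $\Gamma$ be the graph on the filters in which two filters are adjacent if they lie in a common set $\C_k$. Suppose that a vertex set $Z$ meets every path from $\C_i$ to $\C_j$, including paths with one vertex. Let $Y$ be the set of vertices reachable from $\C_i\setminus Z$ in $\Gamma-Z$, and let $S:=\{i\}\cup\{k:\C_k\cap Y\ne\emptyset\}$. Then $j\notin S$, $\C(S)\subseteq Y\cup Z$, and $\C(\I\setminus S)\cap Y=\emptyset$. Hence $\partial S\subseteq Z$ and $|Z|\ge\lambda_{ij}$. By Menger's theorem, $\Gamma$ contains $\lambda_{ij}$ vertex-disjoint paths from $\C_i$ to $\C_j$.

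Keep $\min\{d,\lambda_{ij}\}$ of these paths. Shorten them so that each meets $\C_i$ only in its first vertex and $\C_j$ only in its last. For each edge $\{l,l'\}$ of a path, assign the term $(w_l-w_{l'})^2$ to a platform $k$ with $l,l'\in\C_k$. The form $Q_k$ will be the sum of the terms assigned to $k$.

\emph{Case 1: $d\le\lambda_{ij}$.} For each filter $l$ off the paths, assign $w_l^2$ to platform $l$, and let $Q_0=0$. The kernel of $Q$ consists of the vectors that are constant on each path and zero elsewhere. Let $A_i$ list the coordinates of the first vertices and $A_j$ those of the last vertices.

\emph{Case 2: $d=\lambda_{ij}+1$.} There are $d-1$ paths and $|\C_i|,|\C_j|\ge d$, so some filters $l_i\in\C_i$ and $l_j\in\C_j$ lie off the paths. They are distinct. Otherwise, there would be $\lambda_{ij}+1$ disjoint paths, although every path from $\C_i$ to $\C_j$ meets $\partial S$ whenever $i\in S$ and $j\notin S$. Assign $w_l^2$ to platform $l$ for every other filter $l$ off the paths, and let $Q_0=w_0^2$.

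A vector in $\ker Q$ is now given by its $d-1$ path values and by $w_{l_i}$ and $w_{l_j}$, subject to the single equation $w_0=0$. Both $w_{l_i}$ and $w_{l_j}$ have nonzero coefficients in this equation. Let $A_i$ list the coordinates of the first vertices and $l_i$, and let $A_j$ list those of the last vertices and $l_j$. Each map is an isomorphism from $\ker Q$ onto $\mathbb R^d$. After we compose $A_j$ with an invertible matrix, they agree on $\ker Q$.
\end{proof}

The next lemma turns such forms into admissible valuations. In the valuation of a platform we substitute $w_l=a_l-\frac12$, and in that of the government we substitute $w_0=a_0-\frac12$. These substitutions agree with the definition of $w_0$ when $y=a$.

\begin{lemma}\label{lem:quasi}
Fix positive semidefinite quadratic forms $Q_k$, local to $k\in\J$, with sum $Q$. There are functions $v_k^\circ$ and constants $\gamma>0$ and $W_0$ with the following property. Let each $F_k$ be a smooth function local to $k$ whose value, gradient, and Hessian, in the variables of $k$, have norm at most $1$. Then $v_k:=v_k^\circ+\gamma F_k$ and $h_i(a_i):=a_i$ define an environment in $\E_q$, and every feasible $(a,y)$ satisfies
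\begin{equation}\label{eq:hard}
W(a,y)\le W(a,a)=W_0+\gamma\Big(\sum_{k\in\J}F_k(w)-Q(w)\Big).
\end{equation}
\end{lemma}

\begin{proof}
For constants $M_1$ and $M_2$, define $\hat v_0:=M_2w_0-Q_0+F_0$ and, for $k\in\I$,
\begin{equation}\label{eq:vhat}
\hat v_k:=-M_2n_kw_k-(|\C_k|-1)(M_1w_k-w_k^2)+\sum_{l\in\C_k\setminus\{k\}}(M_1w_l-w_l^2)-Q_k+F_k.
\end{equation}
Since competition is symmetric, these functions sum to $\sum_kF_k-Q$ when $y=a$. Choose $M_1$ so large that $\partial\hat v_k/\partial w_l>0$ for all $l\in\C_k\setminus\{k\}$. For large $M_2$, we also have $\partial\hat v_k/\partial w_k<0$ and $\hat v_0'>0$. In particular, $\hat v_0$ is quasi-concave.

For a platform $k$, the Hessian $H$ of $\hat v_k$ is bounded independently of $M_2$. It satisfies $\xi^\top H\xi\le-|\xi|^2$ for all $\xi\in\mathbb R^{\C_k}$ with $\xi_k=0$. Only the $k$th entry of the gradient grows with $M_2$, so a unit vector $\xi$ orthogonal to the gradient has $|\xi_k|=O(1/M_2)$. For large $M_2$, every such vector therefore satisfies $\xi^\top H\xi<0$. Thus, $\hat v_k$ cannot have a minimum in the interior of a segment, and it is quasi-concave.

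Finally, let $v_k:=\gamma(M_3+\hat v_k)$, where $M_3$ makes all valuations nonnegative and $\gamma$ is small enough for Assumption \ref{as:smooth}. None of the constants depends on the functions $F_k$. The inequality in \eqref{eq:hard} holds because $y\le a$ and $v_0$ is increasing.
\end{proof}

\begin{remark}\label{rem:counter}
Lemma \ref{lem:quasi} gives a counterexample to the existence claim in \cite[Theorem 5]{dave}. Let all $|\C_k|\ge3$, as assumed there. Take $Q_0=0$, $Q_k=w_k^2$ for $k\in\I$, and all $F_k=0$. The unique optimum has $a_k=y_k=\frac12$ for all $k$, and by \eqref{eq:vhat} each $v_k$ is strictly convex in $a_k$. In the mechanism of \cite{dave}, each player can cancel its own penalty terms and choose its allocation at linear prices that it cannot influence. At a GNE, the linear payments sum to zero at every outcome. With the budget of Assumption \ref{as:budget}, adding the players' optimality conditions shows that the outcome of a GNE is the optimum. But there, by strict convexity, platform $k$ gains by moving $(a_k,y_k)$ to $(0,0)$ or to $(1,1)$. Hence no GNE exists.
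\end{remark}

The next proof uses the crossing argument of \cite{mount,nisan}. It also uses the disjointness theorem \cite{ks,razborov}: two parties with shared randomness need $\Omega(N)$ bits to decide, with error probability at most $1/3$, whether their subsets of $\{1,\dots,N\}$ intersect.

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
The following statements hold on the class $\E_q$.
\begin{enumerate}
\item[(i)] Every $\eps$-efficient mechanism has length $\Omega(\eps^{-\kappa/2})$.
\item[(ii)] If an $\eps$-efficient mechanism has $\mathcal M\subseteq\mathbb R^D$, and a GNE can be selected continuously as a function of the environment in the $C^2$ norm, then $D=\Omega(\eps^{-\kappa/2})$.
\item[(iii)] Every $\eps$-efficient protocol has traffic $\Omega(\eps^{-\kappa(G)/2})$ across each nonempty $G\subsetneq\J$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) The hard environments:} Fix distinct players $i,j$, put $d:=\kappa_{ij}$, and apply Lemmas \ref{lem:channel} and \ref{lem:quasi}. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, with $\psi(0)=1$, and zero outside the open unit ball. For $0<\varrho\le1$, choose $N\ge(4\varrho)^{-d}$ points $z_1,\dots,z_N\in[0,1]^d$ at mutual distances at least $4\varrho$. For $\theta\in[0,1]^N$, define
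\begin{equation*}
f_\theta(z):=\sigma\varrho^2\sum_{\mu=1}^N\theta_\mu\,\psi\Big(\frac{z-z_\mu}{\varrho}\Big).
\end{equation*}
The bumps have disjoint supports. Hence, for a small constant $\sigma\in(0,1]$ independent of $\varrho$ and $\theta$, the functions $f_\theta\circ A_i$ and $f_\theta\circ A_j$ meet the bounds in Lemma \ref{lem:quasi}. For small $\eps$, define $\varrho$ by $\gamma\sigma\varrho^2=4\eps$. Then $N=\Omega(\eps^{-d/2})$.

Let $E(\theta,\theta')\in\E_q$ be the environment with $F_i=f_\theta\circ A_i$, $F_j=f_{\theta'}\circ A_j$, and all other $F_k=0$. Only the valuation of $i$ depends on $\theta$, and only that of $j$ depends on $\theta'$. By \eqref{eq:hard}, $W(a,a)=W_0+4\eps\,\omega_{\theta,\theta'}(w)$, where
\begin{equation*}
\omega_{\theta,\theta'}(w):=\frac{f_\theta(A_iw)+f_{\theta'}(A_jw)-Q(w)}{\sigma\varrho^2}.
\end{equation*}
Consequently, every feasible outcome $x$ satisfies
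\begin{equation}\label{eq:loss}
\max\omega_{\theta,\theta'}-\omega_{\theta,\theta'}(w)\le\frac{W^*-W(x)}{4\eps}.
\end{equation}

Consider the balls of radius $\varrho$ about the points $z_\mu$. If $A_iw$ and $A_jw$ lie in different balls, then $Q(w)\ge4\varrho^2$ and $\omega_{\theta,\theta'}(w)<0$. If at most one of them lies in a ball, then $\omega_{\theta,\theta'}(w)$ is at most the largest entry of $\theta$ or $\theta'$. If both lie in ball $\mu$, then $\omega_{\theta,\theta'}(w)\le\theta_\mu+\theta'_\mu$, and this value is attained by Lemma \ref{lem:channel}(ii). Hence
\begin{equation}\label{eq:max}
\max\omega_{\theta,\theta'}=\max_\mu(\theta_\mu+\theta'_\mu).
\end{equation}
Moreover, if $\omega_{\theta,\theta'}(w)>1$, then $A_iw$ lies in a ball $\mu$ with $\theta_\mu+\theta'_\mu>1$.

\emph{2) Mechanisms:} Choose $i,j$ with $\kappa_{ij}=\kappa$. Let $\Lambda:=\{\theta\in[0,1]^N:\theta_N=0\}$, and write $\bar\theta:=\mathbf 1-\theta$. We claim that if $\theta,\eta\in\Lambda$ and $\|\theta-\eta\|_\infty=1$, then $E(\theta,\bar\theta)$ and $E(\eta,\bar\eta)$ have no common GNE.

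Suppose that $m$ is one. The equilibrium condition of each player involves only that player's own functions, so $m$ is also a GNE of $E(\theta,\bar\eta)$ and of $E(\eta,\bar\theta)$. By \eqref{eq:max}, the maxima of $\omega_{\theta,\bar\eta}$ and $\omega_{\eta,\bar\theta}$ are both at least $1$, because of coordinate $N$, and one of them equals $2$. At the outcome of $m$, \eqref{eq:loss} then gives
\begin{equation*}
\tfrac52\le\omega_{\theta,\bar\eta}(w)+\omega_{\eta,\bar\theta}(w)=\omega_{\theta,\bar\theta}(w)+\omega_{\eta,\bar\eta}(w)\le2,
\end{equation*}
where the last step uses \eqref{eq:max} again. This contradiction proves the claim.

The $2^{N-1}$ vertices of the cube $\Lambda$ therefore need distinct message profiles, which proves (i). For (ii), the selected GNE of $E(\theta,\bar\theta)$ defines a continuous map from the relative boundary of $\Lambda$, a sphere of dimension $N-2$, to $\mathbb R^D$. Points of this boundary that are opposite about the center of $\Lambda$ are at distance $1$ in $\|\cdot\|_\infty$, so they have different images. By the Borsuk--Ulam theorem, $D\ge N-1$.

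\emph{3) Protocols:} Choose $i\in G$ and $j\notin G$ with $\kappa_{ij}=\kappa(G)$. Two parties hold subsets with indicator vectors $\theta,\theta'\in\{0,1\}^N$. They run the protocol on $E(\theta,\theta')$, with one party simulating $G$ and the other its complement. If the outcome places $A_iw$ in a ball $\mu$, they exchange $\theta_\mu$ and $\theta'_\mu$. They report an intersection exactly when this happens and both bits are $1$.

They never err on disjoint sets. On intersecting sets, $\max\omega_{\theta,\theta'}=2$, so \eqref{eq:loss} and Markov's inequality give $\omega_{\theta,\theta'}(w)>1$ with probability at least $3/4$. In that event, they find a common element. By the disjointness theorem, the traffic across $G$ is $\Omega(N)$.
\end{proof}

We can now solve Problem \ref{prob} up to constant factors.

\begin{theorem}[\textbf{Optimal Communication}]\label{thm:main}
Fix any symmetric competition network with $I\ge2$, any positive shares, and $L\ge1$. The following statements hold on each of the classes $\E$ and $\E_q$.
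\begin{enumerate}
\item[(i)] The least length of an $\eps$-efficient mechanism is $\Theta(\eps^{-\kappa/2})$. The mechanism of Section III attains this order.
\item[(ii)] For each nonempty $G\subsetneq\J$, the least traffic of an $\eps$-efficient protocol across $G$ is $\Theta(\eps^{-\kappa(G)/2})$. The deterministic two-pass protocol attains this order for all $G$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\E_q\subset\E$, Theorem \ref{thm:lower} gives the lower bounds on both classes. By Theorems \ref{thm:impl} and \ref{thm:exist}, our mechanism and protocol are $\eps$-efficient on $\E$. The mechanism has length $O(\eps^{-\kappa/2})$ by Lemma \ref{lem:net}. Each tree edge with exactly one endpoint in $G$ has $d_i=\kappa_{i,p(i)}\le\kappa(G)$, so Theorem \ref{thm:exist} gives the upper bound in (ii).
\end{proof}

\subsection{Extension to Exact Efficiency}

By Theorem \ref{thm:lower}(ii), no finite-dimensional mechanism with a continuous selection of equilibria is exactly efficient on $\E_q$. Exact efficiency becomes possible if messages may contain functions. In Section III, set $\beta=0$ and $\mathcal N_i=\mathcal P_i$. Allow forecasts in $\X$ and proposals in $\mathbb R^{2I}$, and let the outcome be the point of $\X$ nearest to the sum of the proposals.

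\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:smooth}--\ref{as:budget}, this mechanism has a GNE. Every GNE attains $W^*$, is budget balanced, and satisfies $0\le\tau_0\le b_0$ and $u_k\ge v_k(0)$ for all $k\in\J$. Each codeword is specified by at most two functions of at most $\kappa$ real variables.
\end{theorem}

\begin{proof}
Each player can reach every outcome, so Lemma \ref{lem:gne} holds with $\X$ in place of $\X_\delta$ and $\beta=0$. By Lemma \ref{lem:support}, an optimal outcome and the true branch values satisfy \eqref{eq:gne}, so a GNE exists. At any GNE, summing \eqref{eq:gne} with an optimal $x'$ gives $W(x)=W^*$. The claims on taxes and utilities follow as in Theorem \ref{thm:budget}. By Lemma \ref{lem:tree}, a codeword is either a function of $d_i\le\kappa$ variables or is determined by a pair $(v_i,h_i)$ with $|\C_i|=d_i$.
\end{proof}

\section{Discussion}

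\subsection{Interpretation of the Results}

The number $\kappa_{ij}$ counts the independent directions in which the interests of two platforms can meet. Of these, up to $\lambda_{ij}$ run along chains of competitors. One more runs through the government, for which trust on one platform substitutes for trust on another. Neither platform can use more directions than it has relevant filters. Without concavity, a gain may be hidden in any cell of width about $\sqrt\eps$ in this space, and there are about $\eps^{-\kappa_{ij}/2}$ cells.

Theorem \ref{thm:main} shows that these obstacles between pairs of players are the only ones. The hard environments have just two players with private functions, and making all functions private does not raise the order. Nor does it rise when we require equilibrium behavior, budget balance, and participation, or when we restrict communication to a tree. On every network, the government's own traffic is only $\Theta(\eps^{-1/2})$.

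The result also tells us when the platforms can do better than to describe their valuations. By Bronshtein's theorem, a description of $v_i$ to accuracy $\eps$ takes $O(\eps^{-|\C_i|/2})$ bits. Suppose that all sets $\C_i$ have the same size $c\ge2$. A childless platform has $B_i=\C_i$, so Lemma \ref{lem:tree} gives $\kappa=c$, and no mechanism improves on this order. Suppose instead that the competition network is a tree. Deleting one of its edges leaves a boundary of two filters, so $\kappa\le3$, however many competitors a platform has.

\subsection{An Example}

Consider three major platforms that compete with one another. Each also competes with ten pairs of niche platforms of its own. A niche platform competes only with its partner and its major platform. Thus, $|\C_i|=23$ for a major platform and $|\C_i|=3$ for a niche platform.

A major platform together with its niche platforms has the three major filters as its boundary. These filters lie in every boundary that separates two major platforms. Hence $\lambda_{ij}=3$ and $\kappa_{ij}=4$ for such a pair. Every other pair has $\kappa_{ij}\le3$, so $\kappa=4$.

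Describing the valuation of a major platform would lead to the exponent $23/2$, whereas our mechanism uses $\Theta(\eps^{-2})$ bits. A tariff between two major platforms depends on four numbers: the three major filters and the average trust promised by a branch. By Theorem \ref{thm:lower}, further rounds of negotiation cannot reduce the exponent $2$.

\section{Conclusions and Future Work}

For every symmetric competition network, we determined the order of communication needed for nearly efficient filtering when derivatives up to order two are bounded. The order is the same with and without quasi-concavity, and tariffs along a Gomory--Hu tree attain it.

Several restrictions remain. Our constants depend on the network, and we do not bound the players' computation. Like \cite{dave}, we use pure equilibria and balance the budget only at equilibrium. We do not claim that following the two-pass protocol is optimal for a player who anticipates its effect on the tariffs. Future work could address this incentive, a binding government budget, and networks in which only some valuations fail to be concave.

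\section*{Appendix A}

The same cut values govern distributed constraint optimization in general. Consider agents $\I$, no government, and a fixed finite set of variables, each taking $D$ values. Agent $k$ has a private function $v_k$, with values in $\{0,\dots,L\}$ for a fixed integer $L\ge1$, of an arbitrary public set $\C_k$ of variables. Every variable lies in some $\C_k$. Define $\partial S$ and $\lambda_{ij}$ as in Section III, and put $\lambda(G):=\max_{i\in G,\,j\notin G}\lambda_{ij}$ for nonempty $G\subsetneq\I$.

\begin{theorem}
Let $\lambda(G)\ge1$ and $D\to\infty$. Every protocol that makes a maximizer of $\sum_kv_k$ known to all agents with probability at least $2/3$ has traffic $\Omega(D^{\lambda(G)})$ across $G$. One deterministic protocol does so with traffic $O(D^{\lambda(G)})$ across all such $G$ simultaneously.
\end{theorem}

\begin{proof}
The function $|\partial S|$ is again symmetric and submodular. Root one of its Gomory--Hu trees anywhere. Each agent $i$ other than the root sends its parent the maximum of $\sum_{k\in S_i}v_k$ for every assignment of the variables in $B_i$. It computes this table by maximizing the sum of $v_i$ and its children's tables, which is valid by the overwriting argument of Lemma \ref{lem:rec}. The table takes $O(D^{\lambda_{i,p(i)}})$ bits. Maximizers are then passed down from the root. They are consistent, because a variable in $\C_k\cap\C_l$ lies in every boundary on the tree path from $k$ to $l$. This pass and the announcement of the result take $O(\log D)$ bits. Every tree edge across $G$ has $\lambda_{i,p(i)}\le\lambda(G)$, which proves the upper bound.

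For the lower bound, choose $i\in G$ and $j\notin G$ with $\lambda_{ij}=\lambda(G)=:d$. The Menger argument of Lemma \ref{lem:channel} applies to arbitrary sets $\C_k$. It gives $d$ disjoint paths that meet $\C_i$ only in their first vertices and $\C_j$ only in their last. Hence each path edge can be assigned to an agent $k\notin\{i,j\}$ whose set $\C_k$ contains it. For $k\notin\{i,j\}$, let $v_k$ be the indicator that every edge assigned to $k$ has equal values at its ends. Given $Y,Y'\subseteq\{1,\dots,D\}^d$, let $v_i$ indicate that the values at the first vertices form a tuple in $Y$, and let $v_j$ indicate that those at the last vertices form a tuple in $Y'$. The maximum of $\sum_kv_k$ equals $I$ if and only if $Y\cap Y'\ne\emptyset$. Once a maximizer is known, two more bits reveal its value. The disjointness theorem now gives $\Omega(D^d)$.
\end{proof}

\end{document}
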